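# The Price of Continuity in Local Spectral Embedding of Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Adjacency Spectral Embedding (LASE) represents a network accurately where a vector of node weights is large. To learn these weights, or to move them interactively, one would like the coordinates to depend continuously on them. We ask how many dimensions this requires. Under a smooth latent position model on $\mathbb R^d$, we construct a continuous embedding of dimension $(d+1)r$ that meets the error bound of rank-$r$ LASE, up to a constant, at all weights simultaneously. Its Lipschitz constant involves no eigengap. For $r\ge2$, no method can do this in fewer than $(d+1)r/3$ dimensions. The minimal dimension is exactly $d+1$ for $r=2$ and $d+2$ for $r=3$, and it is $2r-O(\log r)$ in the plane. For arbitrary positive semidefinite probability matrices on $n$ nodes, we determine the trade-off between dimension and accuracy up to absolute constants: a constant approximation factor takes dimension of order $r\log(en/r)$.

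**Keywords:** spectral embedding, latent position model, stability, Nyström approximation, configuration spaces

## 1 Introduction

Adjacency spectral embedding (Sussman et al., 2012) turns a graph into a point cloud, which can be plotted or passed to another statistical procedure. In low dimension it often loses local detail. Sansford, Whiteley and Rubin-Delanchy (2026) address this with LASE, which decomposes $\mathbf W^{1/2}\mathbf A\mathbf W^{1/2}$ for a diagonal matrix of node weights $\mathbf W$. They show that concentrating the weights opens an eigengap, so that a few dimensions describe the selected region.

A single graph thus has a whole family of embeddings, indexed by the weights. Those authors suggest learning the weights by gradient methods, using LASE as a layer of a neural network, and browsing a network like a map. In each case the weights vary and something else consumes the coordinates. A small change of weights should therefore move the points only a little.

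Can this be arranged? One might hope to repair the arbitrary signs and rotations of an eigensolver by alignment. We show that for $d\ge2$ and rank $r\ge2$ there is no such repair. Every accurate $r$-dimensional embedding has jumps of the same order as the embedding itself, even among weights at which the eigengap is large. The jumps can be removed by adding dimensions, and the number needed is of order $dr$. In the planar, rank-three setting of the original visualisation experiments, three dimensions are too few and four suffice.

**Outline and contributions.** Section 2 discusses earlier work, and Section 3 formulates the question. Section 4 introduces anchored LASE and proves that it is Lipschitz in the weights (Theorem 1) and accurate at all weights (Theorem 2). We then prove a lower bound for every method (Theorem 3), which gives the order of the minimal dimension and, in several cases, its exact value (Corollary 1). Theorem 4 treats networks without smooth latent structure. Section 5 discusses limitations. Proofs are in the appendices.

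**Notation.** We write $\|\cdot\|$ for Euclidean, Hilbert and spectral norms, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. For $w\in(0,\infty)^n$, put
$$\mathbf W=\operatorname{diag}(w),\qquad \mathbf M_w=\mathbf W^{1/2}\mathbf M\mathbf W^{1/2},\qquad \|u\|_{1/w}^2=\sum_i u_i^2/w_i .$$
For $\mathbf P\succeq0$, put $\|u\|_{\mathbf P}^2=u^\top\mathbf Pu$ and $T_r(w)=\sum_{k>r}\lambda_k(\mathbf P_w)$. A vector is $s$-sparse if it has at most $s$ non-zero entries. The number of ones in the binary expansion of $r$ is $\alpha(r)$. Positive constants $c,C$ may change from line to line, and never depend on $n$ or $w$.

## 2 Related Work

**Stability of spectral embeddings.** The guarantee of Sansford et al. (2026) concerns one weight function, and holds after a rotation that depends on it. Inconsistent rotations are a familiar difficulty for time-varying graphs (Gallagher et al., 2021; Dalla Riva, 2026). Graph neural networks often avoid them by using features invariant to the choice of eigenbasis (Lim et al., 2023; Huang et al., 2024). Topological obstructions to continuity are known for plane fitting (Ellis, 1991) and canonicalisation (Dym et al., 2024). Longuet-Higgins (1975) showed that a sign change of an eigenvector around a loop forces an eigenvalue crossing. To our knowledge, the dimension needed for continuity under reweighting of a fixed graph has not been studied.

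**Regular maps.** A map is $r$-regular if it sends any $r$ distinct points to linearly independent vectors. Lower bounds on the target dimension are due to Boltyanskii et al. (1960), Cohen and Handel (1978) and Chisholm (1979); see Blagojević et al. (2021) for a current account. We use the same characteristic classes, and show that they also constrain approximate embeddings that change with the weights. Our smallest constructions adapt the projection method of Buczyński et al. (2019) and use their dimension counts. We claim no new bound for regular maps.

**Randomised low-rank approximation.** Our algorithm is a shifted Nyström approximation (see Tropp et al., 2017). Kressner and Lam (2024) proposed reusing one sketch across a matrix family to preserve smoothness. They bound the error in $L^2$ over the parameter, and uniformly for a one-parameter Lipschitz family in terms of the worst optimal error in that family. Our family has $n$ parameters, and the comparison is made at each weight separately. The sketch size is also shown to have optimal order among all continuous methods.

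The proofs use volume sampling (Deshpande et al., 2006; Guruswami and Sinop, 2012), Maurey's sampling argument (Pisier, 1981), and restricted isometry estimates (Baraniuk et al., 2008). Kerber and Raghvendra (2015) used spans of few points to make a random projection work for all subsets of a point set. The accuracy criterion in Theorem 4 is modelled on instance optimality in compressed sensing (Cohen et al., 2009).

## 3 Theoretical properties of Local Adjacency Spectral Embedding

We use the latent position model of Hoff et al. (2002), with a smooth kernel.

**Definition 1 (Latent position model).** Let $Z_1,\dots,Z_n$ be independent with law $\mu$, and put $\mathbf P_{ij}=f(Z_i,Z_j)$ for all $i,j$. The adjacency matrix $\mathbf A$ is symmetric with zero diagonal. Given the $Z_i$, its entries above the diagonal are independent Bernoulli variables with means $\mathbf P_{ij}$.

**A1.** The support $\mathcal Z$ of $\mu$ is a compact subset of $\mathbb R^d$. On some open ball $\mathcal U$, the measure $\mu$ has a density bounded above and below by positive constants.

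**A2.** The kernel $f:\mathbb R^d\times\mathbb R^d\to[0,1]$ is $C^\infty$ and positive semidefinite, and $(D\otimes D)f>0$ for every non-zero real distribution $D$ of compact support.

Under **A2**, $f(x,y)=\langle\phi(x),\phi(y)\rangle$ for a smooth map $\phi$ into a separable Hilbert space, and $\|D\phi\|^2=(D\otimes D)f$. The assumption holds for the Gaussian kernel. More generally, it holds for smooth stationary kernels whose spectral measure has support with non-empty interior, since the Fourier transform of $D$ is entire.

An *embedding rule* of dimension $m$ is a map $\mathbf X:(0,\infty)^n\to\mathbb R^{n\times m}$. Its error at $w$ is the weighted reconstruction error
$$\operatorname{Err}(w)=\big\|\big(\mathbf P-\mathbf X(w)\mathbf X(w)^\top\big)_w\big\| .$$
Rank-$r$ LASE is the rule $\mathbf W^{-1/2}\mathbf U\boldsymbol\Lambda^{1/2}$, where $\mathbf U,\boldsymbol\Lambda$ contain the top $r$ eigenpairs of $\mathbf A_w$, with any negative eigenvalues replaced by zero. By Weyl's inequality it satisfies
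$$\operatorname{Err}(w)\le\lambda_{r+1}(\mathbf P_w)+2\|(\mathbf A-\mathbf P)_w\|. \tag{1}$$
The two terms are the truncation error and the statistical error. With probability tending to one, $\|\mathbf A-\mathbf P\|\le C\sqrt n$ (Vershynin, 2018, Section 4.4). The right side of (1) is then at most a constant times
$$b_r(w):=\lambda_{r+1}(\mathbf P_w)+\sqrt n\,\|w\|_\infty .$$

**Definition 2.** A sequence of rules is *$r$-accurate* if $\sup_w\operatorname{Err}(w)/b_r(w)=O_{\mathbb P}(1)$ as $n\to\infty$. Let $m^*(r)$ be the least dimension of an $r$-accurate sequence of continuous rules, computed from $\mathbf A$ and independent randomness.

Without continuity, dimension $r$ suffices. The product $\mathbf X\mathbf X^\top$ can even be made continuous at rank $r$, by soft-thresholding the eigenvalues. Our question concerns the coordinates $\mathbf X$, which are what a plot or a downstream model receives.

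## 4 Anchored Local Adjacency Spectral Embedding

### 4.1 The anchored LASE algorithm

The algorithm uses one reference point cloud $\mathbf Y$, the *anchor*, for all weights.

> **Algorithm 1: Anchored LASE**
>
> **Input:** Symmetric $\mathbf A\in\mathbb R^{n\times n}$, weights $w$, and an anchor $\mathbf Y\in\mathbb R^{n\times m}$ of rank $m<n$.
>
> 1. Compute $\mathbf Q=\mathbf W^{1/2}\mathbf Y(\mathbf Y^\top\mathbf W\mathbf Y)^{-1/2}$.
> 2. Compute $t(w)=\max\{\|(\mathbf I-\mathbf Q\mathbf Q^\top)\mathbf A_w(\mathbf I-\mathbf Q\mathbf Q^\top)\|,\,-\lambda_n(\mathbf A_w)\}$.
> 3. Form $\mathbf S=\mathbf A_w+2t(w)\mathbf I$.
>
> **Output:** $\mathbf X(w)=\mathbf W^{-1/2}\mathbf S\mathbf Q(\mathbf Q^\top\mathbf S\mathbf Q)^{-1/2}$.

All square roots are symmetric. The output is defined when $t(w)>0$, which holds for every graph with an edge. Like LASE, it is unchanged by rescaling the weights. If the anchor is the LASE embedding at $w$, the output at $w$ is that embedding with its eigenvalues increased by $2t(w)$.

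### 4.2 Bounding the sensitivity to the weights

The first result needs no model for the graph and no condition on the quality of the anchor.

**Theorem 1.** *Suppose that $t(w)>0$ for one, and hence every, $w$. Then $\|(\mathbf A-\mathbf X(w)\mathbf X(w)^\top)_w\|\le2t(w)$. Moreover, there is an absolute constant $C$ such that, whenever $\epsilon=\|\log w'-\log w\|_\infty\le1$,*
$$\big\|\mathbf W^{1/2}\big(\mathbf X(w')-\mathbf X(w)\big)\big\|_F\le C\epsilon\sqrt{m\|\mathbf A_w\|}.$$

For an adjacency matrix, $\|\mathbf A_w\|^{1/2}$ is the weighted spectral norm of the LASE embedding. A relative change $\epsilon$ in the weights therefore causes a relative change $O(\epsilon\sqrt m)$ in the coordinates. The proof is in Appendix A.

### 4.3 Bounding the error of anchored LASE

We next need one anchor that makes $t(w)$ small for every $w$. Two multiplications of a random matrix by $\mathbf A$ produce it.

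**Theorem 2.** *Assume **A1**–**A2**, and fix $r\ge1$.*

*1) Fix $m\ge(d+1)r$, and let $\mathbf G\in\mathbb R^{n\times m}$ have independent standard normal entries. With $\mathbf Y=\mathbf A^2\mathbf G$, Algorithm 1 satisfies*
$$\sup_{w}\frac{\operatorname{Err}(w)}{\lambda_{r+1}(\mathbf P_w)+\|(\mathbf A-\mathbf P)_w\|}=O_{\mathbb P}(1).$$

*2) If $d\le2$ or $r\le9$, then Algorithm 1 is $r$-accurate for an anchor with $m=d(r-1)+1$ that depends only on $\mathbf A$. If $r=3$, the same holds with $m=d+2$.*

Part 1) recovers (1) up to a constant, however concentrated the weights are. Since the supremum is inside the probability statement, it covers weights learned from the graph or the anchor. The proof, in Appendix B, shows that an anchor works for all weights once it preserves, up to constants, the norms of linear combinations of a few feature vectors.

### 4.4 Bounding the dimension of any continuous embedding

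Let $d'$ be the largest power of two not exceeding $d$, and define
$$m_0(r,d)=r+\max\big\{(d-1)\lfloor r/2\rfloor,\ (d'-1)(r-\alpha(r))\big\}.$$

**Theorem 3.** *Assume **A1**–**A2**, and fix $r\ge1$. With probability tending to one, there is a compact set $\mathcal W\subset(0,\infty)^n$ on which*
$$\sum_iw_i=n,\qquad\lambda_r(\mathbf P_w)\ge cn,\qquad b_r(w)\le Cn^{1-1/(d+2)},$$
*such that every rule of dimension $m<m_0(r,d)$ has at least one of the following properties.*

*1) $\operatorname{Err}(w)\ge cn$ for some $w\in\mathcal W$.*

*2) There is a convergent sequence $w^{(j)}\to w$ in $\mathcal W$ with $\|\mathbf W^{1/2}(\mathbf X(w^{(j)})-\mathbf X(w))\|\ge c\sqrt n$ for all $j$.*

The rule here may depend on $\mathbf P$ and on the latent positions. On $\mathcal W$, the zero embedding has error at most $n$, whereas LASE has error $o(n)$. Thus a continuous rule of too small a dimension is, at some weight, within a constant factor of the zero embedding. When $d,r\ge2$ we have $m_0>r$, so LASE has property 2) under every convention for signs and rotations.

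Theorems 2 and 3 together answer the question of Section 3.

**Corollary 1.** *Under **A1**–**A2**, $m_0(r,d)\le m^*(r)\le(d+1)r$. In particular,*
$$\tfrac13(d+1)r\le m^*(r)\le(d+1)r\qquad\text{for }r\ge2 .$$
*The following sharper values hold.*

| Case | $m^*(r)$ |
|---|---|
| $d=1$ or $r=1$ | $r$ |
| $r=2$ | $d+1$ |
| $r=3$ | $d+2$ |
| $d=2$ | between $2r-\alpha(r)$ and $2r-1$ |
| $d=2$, $r$ a power of two | $2r-1$ |
| $r\in\{4,8\}$, $d$ a power of two | $d(r-1)+1$ |

At the natural local rank $r=d+1$, continuity therefore requires order $d^2$ dimensions. The obstruction also forces ties among eigenvalues far above the noise level, where even the inner products of LASE are not unique.

**Corollary 2.** *Assume **A1**–**A2** and $d,r\ge2$. With probability tending to one, there are positive weights with $\sum_iw_i=n$ and $\lambda_r(\mathbf A_w)=\lambda_{r+1}(\mathbf A_w)\ge cn$.*

The weights in Theorem 3 have $r$ separate bumps. At the ranks used for visualisation, the full price is already forced by Gaussian windows with a fixed centre.

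**Proposition 1.** *Assume **A1**–**A2**. Let $r\in\{2,3\}$ and $m<m^*(r)$, let $z$ be the centre of $\mathcal U$, and fix $K>0$. With probability tending to one, every continuous rule of dimension $m$ has $\operatorname{Err}(w)>Kb_r(w)$ at some weights of the form*
$$w_i\propto\exp\{-(Z_i-z)^\top\boldsymbol\Sigma^{-1}(Z_i-z)\},\qquad\boldsymbol\Sigma\succ0.$$

The proofs are in Appendix C.

### 4.5 Networks without smooth latent structure

We now drop **A1**–**A2** and let $r$ grow with $n$. To isolate the cost of continuity, we take $\mathbf P$ as given. Let $M(n,r,\kappa)$ be the least $m$ such that every positive semidefinite $\mathbf P\in[0,1]^{n\times n}$ admits a continuous rule of dimension $m$ with
$$\operatorname{Err}(w)\le\kappa\,T_r(w)/r\qquad\text{for all }w. \tag{2}$$
Without continuity, rank-$2r$ LASE of $\mathbf P$ achieves (2) with $\kappa=1$, because $\lambda_{2r+1}(\mathbf P_w)\le T_r(w)/r$.

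**Theorem 4.** *There are absolute constants $c,C,\kappa_0$ such that, for $2\le r\le n$ and $\kappa\ge\kappa_0$,*
$$cr\Big(1+\frac{\log(n/r)}{\log\kappa}\Big)\le M(n,r,\kappa)\le Cr\Big(1+\frac{\log(n/r)}{\log\kappa}\Big).$$

For fixed $\kappa$, the quantity $\log(n/r)$ takes the place of the latent dimension. Unless $\mathbf P$ has rank small enough to be factorised exactly, the upper bound is attained by Algorithm 1 with anchor $\mathbf P^{1/2}\mathbf G$. Requiring the Lipschitz bound of Theorem 1 therefore costs no more, in order, than requiring continuity. The proof is in Appendix D.

### 4.6 Gaussian toy example

To illustrate the obstruction, take $d=2$ and $f(x,y)=\exp(-\|x-y\|^2/2)$. Consider a short, very thin window through the origin in a unit direction $v$, and write $s=\langle v,x\rangle$. Expanding $e^{\langle x,y\rangle}$ along the window gives the rank-three feature map
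$$x\mapsto e^{-\|x\|^2/2}\big(1,\ s,\ s^2/\sqrt2\big).$$
Now rotate $v$ through half a turn. The weights return to their initial values, but $s$ has changed sign, so the embedding returns as its mirror image. In contrast,
$$x\mapsto e^{-\|x\|^2/2}\big(1,\ sv,\ s^2/\sqrt2\big)\in\mathbb R^4$$
has the same inner products and is unchanged by $v\mapsto-v$. Corollary 1 says that this one extra coordinate is necessary, and that four coordinates suffice for all other weights as well.

## 5 Discussion

Local spectral embeddings can be made stable in their weights, at the cost of multiplying the dimension by a factor of order $d$. For worst-case networks the factor is logarithmic. The cost is unavoidable for every continuous method, including a neural network trained to output coordinates from weights.

The constants in Theorem 2 depend on $f$, $\mu$ and $r$. They come from compactness, so we have no numerical estimate of them. We also do not claim that the smaller anchors in part 2) can be found efficiently.

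**Future work**

- **Exact dimensions.** In general, Corollary 1 leaves a factor of at most three. The first unresolved planar case is $m^*(5)\in\{8,9\}$.
- **Restricted windows.** Our lower bounds use elliptical or multimodal weights. Smaller families, such as round windows, may be cheaper.
- **Sparse graphs.** Theorems 1 and 4 need no density assumption, but Theorem 2 uses a fixed kernel. A version for shrinking bandwidths would be useful.

## Appendix A. Proofs and supporting results for Section 4.2

Substituting $u=\mathbf W^{1/2}x$ in the Rayleigh quotients gives
$$t(w)=\max\Big\{\sup_{\mathbf Y^\top u=0}\frac{|u^\top\mathbf Au|}{\|u\|_{1/w}^2},\ \sup_u\frac{-u^\top\mathbf Au}{\|u\|_{1/w}^2}\Big\}, \tag{3}$$
where $u\ne0$. The constraint does not involve $w$, and only non-negative numerators matter. Hence $t$ is non-decreasing in each weight and homogeneous of degree one. In particular, $e^{-\epsilon}t(w)\le t(w')\le e^\epsilon t(w)$ when $\|\log w'-\log w\|_\infty\le\epsilon$.

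**Proof of Theorem 1.** We have $\mathbf S\succeq t\mathbf I$ and $\|\mathbf S\|\le3\|\mathbf A_w\|$. Define
$$\mathbf R=(\mathbf Q^\top\mathbf S\mathbf Q)^{1/2},\quad \mathbf L=\mathbf S\mathbf Q\mathbf R^{-1}=\mathbf W^{1/2}\mathbf X,\quad \mathbf J=\mathbf L\mathbf R^{-1},\quad\boldsymbol\Pi=\mathbf I-\mathbf J\mathbf Q^\top .$$
Direct multiplication gives $\mathbf Q^\top\mathbf L=\mathbf R$, $\boldsymbol\Pi\mathbf L=0$ and
$$\mathbf E:=\mathbf S-\mathbf L\mathbf L^\top=\boldsymbol\Pi\mathbf S=\boldsymbol\Pi\mathbf S\boldsymbol\Pi^\top .$$
Also $x^\top\mathbf Ex=\min_a(x-\mathbf Qa)^\top\mathbf S(x-\mathbf Qa)$. Taking $a=\mathbf Q^\top x$ shows that $0\preceq\mathbf E\preceq3t\mathbf I$. Since $\mathbf A_w-\mathbf L\mathbf L^\top=\mathbf E-2t\mathbf I$, the first claim follows.

From $t\boldsymbol\Pi\boldsymbol\Pi^\top\preceq\mathbf E$ and $\mathbf J=(\mathbf I-\boldsymbol\Pi)\mathbf Q$, we also obtain
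$$\|\boldsymbol\Pi\|\le\sqrt3,\qquad\|\mathbf J\|\le1+\sqrt3,\qquad\|\mathbf L\|^2\le\|\mathbf S\|,\qquad\|\mathbf R^{-1}\|\le t^{-1/2}. \tag{4}$$

Join $w$ to $w'$ by $\mathbf W(\tau)=\mathbf We^{\tau\boldsymbol\Gamma}$, $0\le\tau\le\epsilon$, where $\boldsymbol\Gamma$ is diagonal and $\|\boldsymbol\Gamma\|\le1$. All the matrices above are Lipschitz in $\tau$, and we bound their derivatives almost everywhere. Since $|\dot t|\le t$,
$$\dot{\mathbf S}=\tfrac12(\boldsymbol\Gamma\mathbf S+\mathbf S\boldsymbol\Gamma)+\mathbf N,\qquad\mathbf N=2\dot t\,\mathbf I-2t\boldsymbol\Gamma,\qquad\|\mathbf N\|\le4t .$$

*The derivative of $\mathbf Q$.* Differentiate $\mathbf W^{1/2}\mathbf Y=\mathbf Q\mathbf H$, where $\mathbf H=(\mathbf Y^\top\mathbf W\mathbf Y)^{1/2}$. This gives
$$\tfrac12\boldsymbol\Gamma\mathbf Q\mathbf H=\dot{\mathbf Q}\mathbf H+\mathbf Q\dot{\mathbf H}.$$
So $\dot{\mathbf Q}$ and $\frac12\boldsymbol\Gamma\mathbf Q$ have the same component orthogonal to the range of $\mathbf Q$. The matrix $\boldsymbol\Omega=\mathbf Q^\top\dot{\mathbf Q}$ is skew, and $\mathbf B=\frac12\mathbf Q^\top\boldsymbol\Gamma\mathbf Q$ is symmetric. Multiplying the display by $\mathbf Q^\top$ and subtracting the transpose gives $\boldsymbol\Omega\mathbf H+\mathbf H\boldsymbol\Omega=\mathbf B\mathbf H-\mathbf H\mathbf B$. In an eigenbasis of $\mathbf H$, this implies $|\boldsymbol\Omega_{ij}|\le|\mathbf B_{ij}|$. Hence $\|\dot{\mathbf Q}\|_F\le\sqrt m/2$, and $\mathbf V=\dot{\mathbf Q}+\frac12\boldsymbol\Gamma\mathbf Q$ satisfies $\|\mathbf V\|_F\le\sqrt m$.

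*The derivative of $\mathbf R$.* Put $\eta=\sqrt{m\|\mathbf S\|}$. Differentiating $\mathbf R^2=\mathbf Q^\top\mathbf S\mathbf Q$ gives
$$\dot{\mathbf R}\mathbf R+\mathbf R\dot{\mathbf R}=\mathbf F^\top\mathbf R+\mathbf R\mathbf F,\qquad\mathbf F=\mathbf L^\top\mathbf V+\tfrac12\mathbf R^{-1}\mathbf Q^\top\mathbf N\mathbf Q .$$
By (4), $\|\mathbf F\|_F\le3\eta$. In an eigenbasis of $\mathbf R$ we have $|\dot{\mathbf R}_{ij}|\le|\mathbf F_{ij}|+|\mathbf F_{ji}|$, so $\|\dot{\mathbf R}\|_F\le6\eta$.

*The derivative of $\mathbf L$.* Differentiating $\mathbf Q^\top\mathbf L=\mathbf R$ and $\mathbf L\mathbf R=\mathbf S\mathbf Q$, and using $\boldsymbol\Pi\mathbf L=0$, gives
$$\mathbf Q^\top\dot{\mathbf L}=\dot{\mathbf R}-\dot{\mathbf Q}^\top\mathbf L,\qquad\boldsymbol\Pi\dot{\mathbf L}=\boldsymbol\Pi\big(\tfrac12\boldsymbol\Gamma\mathbf L+\mathbf N\mathbf Q\mathbf R^{-1}\big)+\mathbf E\mathbf V\mathbf R^{-1}.$$
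By (4), both have Frobenius norm at most $C\eta$. The same is then true of $\dot{\mathbf L}=\mathbf J\mathbf Q^\top\dot{\mathbf L}+\boldsymbol\Pi\dot{\mathbf L}$, and of $\mathbf W^{1/2}\dot{\mathbf X}=\dot{\mathbf L}-\frac12\boldsymbol\Gamma\mathbf L$. Along the path, each weight and $\|\mathbf A_w\|$ change by a factor of at most $e$. Integrating in $\tau$ completes the proof. ∎

## Appendix B. Proofs and supporting results for Section 4.3

### B.1 From sparse vectors to all weights

In this subsection $\mathbf P$ is the Gram matrix of arbitrary vectors $\phi_1,\dots,\phi_n$. We repeatedly use
$$T_r(w)=\min_{\dim V\le r}\sum_iw_i\operatorname{dist}(\phi_i,V)^2. \tag{5}$$

**Lemma 1** (Deshpande et al., 2006; Guruswami and Sinop, 2012). *For $s\ge r$ and any $w$, there is a set $I$ of at most $s$ indices with*
$$\sum_iw_i\operatorname{dist}\big(\phi_i,\operatorname{span}\{\phi_j:j\in I\}\big)^2\le\frac{s+1}{s+1-r}\,T_r(w).$$

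*Proof.* We may assume $\operatorname{rank}\mathbf P>s$. Draw $I$ of size $s$ with probability proportional to the corresponding principal minor of $\mathbf P_w$. The left side has mean $(s+1)e_{s+1}/e_s$, where $e_j$ is the $j$th elementary symmetric polynomial in the eigenvalues of $\mathbf P_w$. Any $s+1$ indices include at least $s+1-r$ that exceed $r$, so $(s+1-r)e_{s+1}\le T_r(w)e_s$. ∎

**Lemma 2.** *Let $s\ge r$, $k\ge0$ and $\sigma,\beta>0$. Suppose that $\|\mathbf Y^\top u\|\ge\sigma\|u\|_{\mathbf P}$ for $(s+k)$-sparse $u$, and $\|\mathbf Y^\top u\|\le\beta\|u\|_{\mathbf P}$ for $(s+1)$-sparse $u$. Then, for all $u$ and $w$,*
$$\|u\|_{\mathbf P}\le\frac{\|\mathbf Y^\top u\|}{\sigma}+\Big(1+\frac\beta\sigma\Big)\Big(\frac{2(s+1)T_r(w)}{(s+1-r)\max(k,1)}\Big)^{1/2}\|u\|_{1/w}.$$

*Proof.* Take $I$ from Lemma 1, and let $\rho_i$ be the distances appearing there. Subtract a vector supported on $I$ from the $i$th coordinate vector to obtain an $(s+1)$-sparse vector $z_i$ with $\|z_i\|_{\mathbf P}=\rho_i$.

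The Euclidean seminorm $N(u)^2=\|u\|_{\mathbf P}^2+\beta^{-2}\|\mathbf Y^\top u\|^2$ satisfies $N(z_i)\le\sqrt2\rho_i$. Thus
$$B:=\sum_i|u_i|N(z_i)\le\Big(2\sum_iw_i\rho_i^2\Big)^{1/2}\|u\|_{1/w}.$$
Put $z=\sum_iu_iz_i$, so that $u-z$ is supported on $I$. If $k=0$ or $B=0$, let $\bar z=0$. Otherwise let $\bar z$ be the average of $k$ independent vectors, each equal to $B\operatorname{sign}(u_i)z_i/N(z_i)$ with probability $|u_i|N(z_i)/B$. Then $\mathbb EN(z-\bar z)^2\le B^2/k$.

In either case there is an $(s+k)$-sparse vector $u'=u-z+\bar z$ with $N(u-u')\le B/\sqrt{\max(k,1)}$. Finally,
$$\|u\|_{\mathbf P}\le\sigma^{-1}\|\mathbf Y^\top u'\|+N(u-u')\le\sigma^{-1}\|\mathbf Y^\top u\|+(1+\beta/\sigma)N(u-u').\qquad∎$$

### B.2 Combinations of few feature vectors

The next lemma controls combinations of feature vectors even when their latent positions collide. Fix a closed ball $\mathcal B\supset\mathcal Z$ centred at the origin. Let $\mathcal M_s$ be the set of signed measures with at most $s$ atoms, all in $\mathcal B$. Write $\nu g=\int g\,d\nu$, and let $|\nu|_s$ be the Euclidean norm of the vector of moments of $\nu$ of degree less than $s$.

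**Lemma 3.** *Assume **A2**, and fix $s\ge1$.*

*1) On $\mathcal M_s$ we have $c|\nu|_s\le\|\nu\phi\|\le C|\nu|_s$, and $\|\nu g\|\le C_g|\nu|_s$ for every smooth $g$.*

*2) The closure $\mathcal S_s$ of $\{\nu\phi/\|\nu\phi\|:0\ne\nu\in\mathcal M_s\}$ is compact and has Hausdorff dimension at most $(d+1)s-1$.*

*3) If $\nu_j\in\mathcal M_s$, $|\nu_j|_s=1$, and the supports shrink to the origin, then each moment of $\nu_j$ of degree at least $s$ tends to zero.*

*Proof.* For $x=(x_1,\dots,x_s)\in\mathcal B^s$ and a multi-index $\gamma$ with $|\gamma|<s$, define the distribution
$$D_{x,\gamma}g=\mathbb E\,\partial^\gamma g\Big(\sum_{i\le|\gamma|+1}\theta_ix_i\Big),$$
where $\theta$ is uniform on the probability simplex. The Newton form of Kergin interpolation (Micchelli, 1980) states that, for $y\in\{x_1,\dots,x_s\}$,
$$g(y)=\sum_{j=0}^{s-1}\frac1{j!}\,\mathbb E\Big[(\partial_{y-x_1}\cdots\partial_{y-x_j}g)\Big(\sum_{i\le j+1}\theta_ix_i\Big)\Big].$$
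Hence $\delta_{x_i}=\sum_\gamma\Lambda_{\gamma i}(x)D_{x,\gamma}$ for a polynomial matrix $\Lambda(x)$. Every $\nu\in\mathcal M_s$ can therefore be written as $\sum_\gamma a_\gamma D_{x,\gamma}$, with $a$ in the range of $\Lambda(x)$.

For $|\gamma'|\le|\gamma|$, the value $D_{x,\gamma}y^{\gamma'}$ is $\gamma!$ if $\gamma'=\gamma$, and zero otherwise. The map from $a$ to the moments of degree less than $s$ is thus triangular, with constant non-zero diagonal and bounded entries. So the $D_{x,\gamma}$ are linearly independent, and $\|a\|$ is uniformly comparable to $|\nu|_s$.

The map $\Psi(x,a)=\sum_\gamma a_\gamma D_{x,\gamma}\phi$ is smooth, and by **A2** it is non-zero for $a\ne0$. By compactness, $\|\Psi(x,a)\|$ is uniformly comparable to $\|a\|$. Clearly $\|\nu g\|\le C_g\|a\|$. This proves 1).

Part 3) holds because $a$ stays bounded and $D_{x,\gamma}y^{\gamma'}\to0$ as $x\to0$ whenever $|\gamma'|>|\gamma|$.

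For 2), the set $\{(x,a):x\in\mathcal B^s,\ \|a\|=1,\ a\in\operatorname{range}\Lambda(x)\}$ is semialgebraic of dimension at most $ds+s-1$. Its closure is compact and has the same dimension, so it is a finite union of smooth manifolds of at most that dimension (Bochnak et al., 1998, Chapter 2). The set $\mathcal S_s$ is the image of this closure under the Lipschitz map $\Psi/\|\Psi\|$. ∎

**Lemma 4.** *Under **A1**–**A2**, $T_r(w)\le C\lambda_{r+1}(\mathbf P_w)$ for all $n>r$, all latent positions in $\mathcal Z$, and all $w$.*

*Proof.* Since $\mathcal S_{r+1}$ is compact, some orthogonal projection $\Pi$ of finite rank satisfies $\|\Pi v\|\ge1/2$ on $\mathcal S_{r+1}$. The Gram matrix $\mathbf P'$ of the vectors $\Pi\phi(Z_i)$ satisfies $\mathbf P'\preceq\mathbf P$.

Apply Lemma 1 to $\mathbf P'$ with $s=r$. Removing $\Pi$ increases each distance in that lemma by a factor of at most two. By (5),
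$$T_r(w)\le4(r+1)\sum_{k>r}\lambda_k(\mathbf P'_w)\le4(r+1)\operatorname{rank}(\Pi)\,\lambda_{r+1}(\mathbf P_w).\qquad∎$$

**Lemma 5.** *Let $\mathcal S$ be a compact set of unit vectors in a separable Hilbert space, of Hausdorff dimension less than $m$. Let $\omega_1,\dots,\omega_m$ be independent copies of a centred Gaussian vector with $\mathbb E\langle\omega_1,v\rangle^2>0$ on $\mathcal S$. Then $\min_{v\in\mathcal S}\sum_j\langle\omega_j,v\rangle^2>0$ almost surely.*

*Proof.* The variances are bounded below on $\mathcal S$. Cover $\mathcal S$ by subsets of diameters $\rho_i$ with $\sum_i\rho_i^m<\epsilon$, and pick a point $v_i$ in each. On the event $\sum_j\|\omega_j\|^2\le R^2$, a common zero in the $i$th set forces $\sum_j\langle\omega_j,v_i\rangle^2\le R^2\rho_i^2$. This has probability at most $C(R\rho_i)^m$. Sum over $i$, let $\epsilon\to0$, and then let $R\to\infty$. ∎

### B.3 Proof of Theorem 2

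Call $g:\mathbb R^d\to\mathbb R^m$ a *$(\sigma,\beta)$-anchor map* if

- $\|\nu g\|\ge\sigma\|\nu\phi\|$ for signed measures on $\mathcal Z$ with at most $r$ atoms, and
- $\|\nu g\|\le\beta\|\nu\phi\|$ for those with at most $r+1$ atoms.

Let $\mathbf Y_0$ have rows $g(Z_i)$, and suppose $\mathbf Y=\mathbf Y_0+\boldsymbol\Delta$ has rank $m$. If $\mathbf Y^\top u=0$, then $\|\mathbf Y_0^\top u\|\le\|\boldsymbol\Delta\|\|w\|_\infty^{1/2}\|u\|_{1/w}$. Apply Lemma 2 to $\mathbf Y_0$ with $s=r$ and $k=0$. Together with Lemma 4 and (3), this gives
$$t(w)\le\|(\mathbf A-\mathbf P)_w\|+C(1+\beta/\sigma)^2\lambda_{r+1}(\mathbf P_w)+2\sigma^{-2}\|\boldsymbol\Delta\|^2\|w\|_\infty . \tag{6}$$
By Theorem 1, $\operatorname{Err}(w)\le\|(\mathbf A-\mathbf P)_w\|+2t(w)$. Also $\|w\|_\infty\le C\|(\mathbf A-\mathbf P)_w\|$, because the diagonal entries of $\mathbf P-\mathbf A$ are at least $\min_{\mathcal Z}f(z,z)>0$.

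*Part 1).* Rescaling the anchor does not change the output, so take $\mathbf Y=n^{-3/2}\mathbf A^2\mathbf G$ and $\mathbf Y_0=n^{-3/2}\mathbf P^2\mathbf G$. We have
$$\|\mathbf A^2-\mathbf P^2\|_F\le(\|\mathbf A\|_F+\|\mathbf P\|_F)\|\mathbf A-\mathbf P\|=O_{\mathbb P}(n^{3/2}).$$
Taking the expectation over $\mathbf G$ of $\|\boldsymbol\Delta\|_F^2$ shows that $\|\boldsymbol\Delta\|=O_{\mathbb P}(1)$.

The rows of $\mathbf Y_0$ are $g(Z_i)$, where $g_j(x)=\langle\phi(x),\omega_{n,j}\rangle$ and
$$\omega_{n,j}=\Big(\frac1n\sum_i\phi(Z_i)\otimes\phi(Z_i)\Big)\frac1{\sqrt n}\sum_i\mathbf G_{ij}\phi(Z_i).$$
Let $\mathcal K=\mathbb E[\phi(Z_1)\otimes\phi(Z_1)]$. By the law of large numbers and the central limit theorem in Hilbert space, $(\omega_{n,j})_{j\le m}$ converges in law to independent centred Gaussian vectors with covariance $\mathcal K^3$.

The operator $\mathcal K$ is injective on the closed span $\mathcal H_0$ of $\phi(\mathcal Z)$, since $\mu$ has support $\mathcal Z$. Lemma 5 therefore applies to $\mathcal S_r\cap\mathcal H_0$, whose dimension is less than $m$ by Lemma 3. The map $g$ is an anchor map with
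$$\sigma^2=\min_{v\in\mathcal S_r\cap\mathcal H_0}\sum_j\langle\omega_{n,j},v\rangle^2,\qquad\beta^2=\sum_j\|\omega_{n,j}\|^2 .$$
The continuous mapping theorem gives $\sigma^{-1},\beta=O_{\mathbb P}(1)$.

Finally, $\mathcal K$ has infinite rank, so $\lambda_m(\mathbf A)\ge cn$ with probability tending to one. On that event $\mathbf A$ has an edge, and $\mathbf Y$ almost surely has rank $m$. Now (6) proves part 1).

*Part 2).* Let $\mathcal V$ be the cone of linear functionals $D$ on $\mathbb R[y_1,\dots,y_d]$ that vanish on monomials of degree at least $r$, and for which the bilinear form $(p,q)\mapsto D(pq)$ has rank at most $r$. Identify $D$ with its vector of moments of degree less than $r$. Then $\mathcal V$ is an algebraic set. We first find a linear map $L$ from moment vectors to $\mathbb R^m$ with no zero on $\mathcal V\setminus\{0\}$.

Suppose $d\le2$ or $r\le9$. For $D\neq0$, the radical of the complexified form is an ideal. Its quotient is a local Gorenstein algebra of some length $k\le r$, supported at the origin, and $D$ is a functional on this $k$-dimensional quotient. When $d\le2$ or $k\le9$, the family of such ideals has dimension $(k-1)(d-1)$ (Briançon, 1977; Buczyński et al., 2019, Appendix). Hence
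$$\dim\mathcal V\le(r-1)(d-1)+r=m.$$
The unit vectors in $\mathcal V$ form a compact set of dimension less than $m$, and Lemma 5 supplies $L$.

For $r=3$ and $m=d+2$, take $L(D)=(D1,Dy_1,\dots,Dy_d,D\|y\|^2)$. Suppose $D\in\mathcal V\setminus\{0\}$ and $L(D)=0$. Then only moments of degree two can be non-zero. The symmetric matrix $\mathbf M=(D(y_iy_j))$ is non-zero and has trace zero, so its rank is at least two. The form $D(pq)$ pairs degree zero with degree two, and degree one with itself. Its rank is therefore $2+\operatorname{rank}\mathbf M\ge4$, a contradiction.

In both cases there are $\rho\in(0,1]$ and $c>0$ such that $\|L(\nu)\|\ge c|\nu|_r$ for all $\nu\in\mathcal M_r$ supported in $\rho\mathcal B$. Otherwise there would be a sequence with $|\nu_j|_r=1$, supports shrinking to the origin, and $L(\nu_j)\to0$. Each form $\nu_j(pq)$ has rank at most $r$. By part 3) of Lemma 3, a subsequence would converge to a non-zero $D\in\mathcal V$ with $L(D)=0$.

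Define $g(y)=L\big(((\rho y)^\gamma)_{|\gamma|<r}\big)$. Then $\|\nu g\|\ge c\rho^{r-1}|\nu|_r$ on $\mathcal M_r$. By part 1) of Lemma 3, with $s=r$ and $s=r+1$, $g$ is an anchor map with fixed constants. Choose $\|\boldsymbol\Delta\|\le1$ so that $\mathbf Y_0+\boldsymbol\Delta$ has rank $m$.

It remains to remove the dependence on the latent positions. For an anchor $\mathbf Y$ with shift $t_{\mathbf Y}$, define the observable quantity
$$q(\mathbf Y)=\sup_w\frac{t_{\mathbf Y}(w)}{\max\{\lambda_{r+1}(\mathbf A_w),0\}+\sqrt n\|w\|_\infty}.$$
For each of the finitely many adjacency matrices on $n$ nodes, select an anchor with $q(\mathbf Y)\le\inf q+1$. When $\|\mathbf A-\mathbf P\|\le C\sqrt n$, the denominator is comparable to $b_r(w)$ by Weyl's inequality, and (6) gives $\inf q\le C$. The selected anchor therefore gives an $r$-accurate rule. ∎

## Appendix C. Proofs and supporting results for Section 4.4

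For a real vector bundle $\xi$, let $\overline{\mathrm{sw}}_j(\xi)$ be the degree-$j$ part of the inverse of its total Stiefel–Whitney class. We use three known facts.

- **(T1)** If $\xi$ has rank $k$ and embeds in a trivial bundle of rank $m$, then $\overline{\mathrm{sw}}_j(\xi)=0$ for $j>m-k$. This follows from the Whitney product formula (Milnor and Stasheff, 1974).
- **(T2)** Over $(\mathbb{RP}^{d-1})^k$, the sum $\mathcal L_1\oplus\cdots\oplus\mathcal L_k$ of the tautological line bundles has $\overline{\mathrm{sw}}_{k(d-1)}\ne0$. Indeed, the inverse class is $\prod_i(1+a_i)^{-1}$ in $\mathbb F_2[a_1,\dots,a_k]/(a_1^d,\dots,a_k^d)$.
- **(T3)** Let $\mathcal C_r(\mathbb R^d)$ be the space of $r$-point subsets of $\mathbb R^d$, and let $\xi_r$ be the bundle whose fibre over $b$ is $\mathbb R^b$. If $d$ is a power of two, then $\overline{\mathrm{sw}}_{(d-1)(r-\alpha(r))}(\xi_r)\ne0$ (Cohen and Handel, 1978; Chisholm, 1979).

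**Lemma 6.** *Let $\xi$ be a bundle of rank $k$ over a compact metric space $B$, and let $b\mapsto w_b$ be a continuous family of weights. Let $e\mapsto u_e\in\mathbb R^n$ be continuous on $\xi$, and linear and injective on each fibre. Suppose that, for some $\theta>0$,*
$$\|u_e\|_{\mathbf P}^2\ge2\theta\|u_e\|_{1/w_b}^2\qquad\text{for }e\in\xi_b. \tag{7}$$
*Let $\mathbf X$ be a rule of dimension $m$ with $\operatorname{Err}(w_b)\le\theta$ for all $b$. Suppose that each $b$ has a neighbourhood of points $b'$ on which*
$$\big\|\mathbf W_{b'}^{1/2}\big(\mathbf X(w_{b'})-\mathbf X(w_b)\big)\big\|<\sqrt\theta. \tag{8}$$
*Then $\overline{\mathrm{sw}}_j(\xi)=0$ for $j>m-k$.*

Every continuous rule satisfies (8).

*Proof.* We have $|u^\top(\mathbf P-\mathbf X\mathbf X^\top)u|\le\operatorname{Err}(w)\|u\|_{1/w}^2$. With (7), this gives $\|\mathbf X(w_b)^\top u_e\|\ge\sqrt\theta\|u_e\|_{1/w_b}$.

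Cover $B$ by finitely many neighbourhoods as in (8), with centres $b_i$, and take a subordinate partition of unity $\chi_i$. The map $\bar{\mathbf X}(b)=\sum_i\chi_i(b)\mathbf X(w_{b_i})$ is continuous and satisfies $\|\mathbf W_b^{1/2}(\bar{\mathbf X}(b)-\mathbf X(w_b))\|<\sqrt\theta$. Hence $e\mapsto\bar{\mathbf X}(b)^\top u_e\in\mathbb R^m$ is injective on every fibre. Apply (T1). ∎

**Proof of Theorem 3.** We first show that $\overline{\mathrm{sw}}_{m_0-r}(\xi_r)\ne0$ over $\mathcal C_r(\mathcal U)$. For the second term in the definition of $m_0$, restrict to configurations in a $d'$-dimensional open ball and use (T3). For the first, place an antipodal pair in each of $k=\lfloor r/2\rfloor$ disjoint balls, with one further fixed point if $r$ is odd. The bundle $\xi_r$ pulls back to $\mathcal L_1\oplus\cdots\oplus\mathcal L_k$ plus a trivial bundle, and (T2) applies.

A non-zero mod 2 cohomology class pairs non-trivially with some cycle. It therefore remains non-zero on a compact set $B\subset\mathcal C_r(\mathcal U)$. The points of configurations in $B$ are uniformly separated from each other and from $\partial\mathcal U$. By **A2** and compactness,
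$$\Big\|\sum_{x\in b}a_x\phi(x)\Big\|\ge c_1\|a\|\qquad\text{for }b\in B,\ a\in\mathbb R^b,$$
for some $c_1>0$.

Let $\delta=n^{-1/(2d+4)}$. Apply Chernoff's bound to a grid of cubes with side proportional to $\delta$. With probability tending to one, every ball of radius $\delta/2$ in $\mathcal U$ contains at least $cn\delta^d$ latent positions. On this event, for $x\in b\in B$, define probability vectors and weights by
$$p_x(i)\propto(\delta-\|Z_i-x\|)_+,\qquad w_b=\sum_{x\in b}p_x+\frac{\delta^2}{n}\mathbf 1 .$$
These depend continuously on $x$ and $b$. We have
$$\sqrt n\|w_b\|_\infty\le Cn^{-1/2}\delta^{-d}=C\delta^2.$$
Taking $V=\operatorname{span}\phi(b)$ in (5) gives $T_r(w_b)\le C\delta^2$. Thus $b_r(w_b)\le C\delta^2$.

For $a\in\mathbb R^b$, let $u_a=\sum_{x\in b}a_xp_x$. For large $n$ the $p_x$ have disjoint supports, so
$$\|u_a\|_{1/w_b}\le\|a\|,\qquad\|u_a\|_{\mathbf P}\ge(c_1-C\delta)\|a\| .$$

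Multiply all the weights by $n/(r+\delta^2)$, so that they sum to $n$, and let $\mathcal W$ be the resulting set. On it, $b_r(w)\le Cn\delta^2=Cn^{1-1/(d+2)}$. Condition (7) holds with $\theta=cn$, which also gives $\lambda_r(\mathbf P_w)\ge2\theta$.

If $m<m_0$, the conclusion of Lemma 6 is false. So either $\operatorname{Err}(w_b)>\theta$ for some $b$, or (8) fails along a sequence $b'\to b$. In the second case $\mathbf W_{b'}\mathbf W_b^{-1}\to\mathbf I$, so we may replace $\mathbf W_{b'}$ by $\mathbf W_b$ after reducing the constant. ∎

**Proof of Corollary 2.** Work on the event of Theorem 3, intersected with $\{\|\mathbf A-\mathbf P\|\le C\sqrt n\}$. Let $\mathcal W'$ be the convex hull of $\mathcal W$. By (5), $T_{r-1}$ is concave, so $T_{r-1}\ge cn$ on $\mathcal W'$. Lemma 4 gives $\lambda_r(\mathbf P_w)\ge cn$ there. Since $\sqrt n\|w\|_\infty=o(n)$ on $\mathcal W'$, the same bound holds for $\mathbf A_w$.

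Suppose that $\lambda_r(\mathbf A_w)>\lambda_{r+1}(\mathbf A_w)$ throughout $\mathcal W'$. The leading eigenspaces then form a vector bundle over a compact convex set, so they have a continuous orthonormal frame $\mathbf U(w)$. The rule
$$\mathbf W^{-1/2}\mathbf U(\mathbf U^\top\mathbf A_w\mathbf U)^{1/2}$$
is continuous on $\mathcal W'$ and has the same inner products as LASE. By (1), its error on $\mathcal W$ is $o(n)$. This contradicts Theorem 3, because $r<m_0(r,d)$. ∎

**Proof of Proposition 1.** Translate so that $z=0$, and fix a small $h>0$. For a unit vector $v$, write $x=sv+x'$ with $x'\perp v$. Define
$$\omega_v(x)\propto\exp\big(-s^2/h^2-\|x'\|^2/h^{2r}\big),$$
normalised so that $\nu_v=\omega_v\mu$ is a probability measure. Note that $\omega_v=\omega_{-v}$. Constants below do not depend on $h$ or $v$.

By **A1**, $\nu_v$ has a density comparable to a Gaussian density on $\mathcal U$, and has mass $O(e^{-c/h^2})$ outside $\mathcal U$. Consequently $\int(s^{2r}+\|x'\|^2)\,d\nu_v\le Ch^{2r}$. Also, the Gram matrix $\mathbf H_v$ of $1,s/h,\dots,(s/h)^{r-1}$ in $L^2(\nu_v)$ has eigenvalues in $[c,C]$. Taylor's theorem gives
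$$\phi(x)=\sum_{j<r}\frac{s^j}{j!}\partial_v^j\phi(0)+R_v(x),\qquad\int\|R_v\|^2d\nu_v\le Ch^{2r}.$$

By **A2** and compactness, the vectors $\partial_v^j\phi(0)$, $j<r$, are uniformly linearly independent. For a polynomial $q$ of degree less than $r$ with coefficient vector $a$, it follows that, for small $h$,
$$\Big\|\int q(s/h)\phi\,d\nu_v\Big\|\ge\Big\|\sum_{j<r}\frac{h^j(\mathbf H_va)_j}{j!}\partial_v^j\phi(0)\Big\|-Ch^r\|a\|\ge ch^{r-1}\|a\| .$$

Set $w_i=\omega_v(Z_i)/n$ and $u_i=w_i\,q(\langle v,Z_i\rangle/h)$. With $h$ fixed, the law of large numbers holds uniformly in $v$, since all the integrands are jointly continuous on compact sets. So, with probability tending to one, for all $v$ and $a$,
$$\|u\|_{\mathbf P}^2\ge ch^{2r-2}\|a\|^2,\qquad\|u\|_{1/w}^2\le C\|a\|^2,\qquad b_r(w)\le Ch^{2r}.$$

For $r\in\{2,3\}$, the functions $x\mapsto q(\langle v,x\rangle/h)$ form a bundle over $\mathbb{RP}^{d-1}$ that is the sum of the tautological line bundle and a trivial bundle. Its class $\overline{\mathrm{sw}}_{d-1}$ is non-zero, and $m-r<d-1$. By Lemma 6, every continuous rule has
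$$\operatorname{Err}(w)>ch^{2r-2}\ge c'h^{-2}b_r(w)$$
for some $v$. Choose $h$ with $c'h^{-2}>K$. ∎

## Appendix D. Proofs and supporting results for Section 4.5

**Proof of Theorem 4.** We take $\kappa_0\ge2$.

*Upper bound.* Let $m=\lceil C_1r(1+\log(n/r)/\log\kappa)\rceil$, where $C_1\ge6$ is chosen below. If $\operatorname{rank}\mathbf P\le m$, a constant rule has zero error. Otherwise $n>m$, and we apply Algorithm 1 to $\mathbf P$ with anchor $\mathbf Y=m^{-1/2}\mathbf P^{1/2}\mathbf G$. This anchor almost surely has rank $m$, and $t>0$ because $\operatorname{rank}\mathbf P>m$.

Put $H=3r\log(en/(3r))$, so that $3r\le H\le3r\log(n/r)$. As $u$ ranges over $3r$-sparse vectors, $\mathbf P^{1/2}u$ ranges over at most $e^H$ subspaces of dimension at most $3r$. On any one of them, the norm of $\mathbf G^\top$ exceeds $\sqrt m+\sqrt{3r}+2\sqrt H$ with probability at most $2e^{-2H}$ (Vershynin, 2018, Section 7.3, with Gaussian concentration). So, outside an event of probability $2e^{-H}$, the map $m^{-1/2}\mathbf G^\top$ has norm at most
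$$\beta=1+3\sqrt{H/m}$$
on all of them.

Set $\sigma=e^{-2H/m}/(12e^3\beta)$. The unit sphere of each subspace has a $(\sigma/\beta)$-net with at most $(3\beta/\sigma)^{3r}\le(3\beta/\sigma)^{m/2}$ points. Given the norm bound, if some unit vector has image of norm less than $\sigma$, then some net point has image of norm less than $2\sigma$. Since $\mathbb P(\chi_m^2\le4\sigma^2m)\le(4e\sigma^2)^{m/2}$, the latter event has probability at most
$$e^H(12e\beta\sigma)^{m/2}=e^{-m}.$$

With probability at least $1-2e^{-H}-e^{-m}>0$, Lemma 2 therefore applies with $s=2r$ and $k=r$. By (3) and Theorem 1,
$$\operatorname{Err}(w)\le8(1+\beta/\sigma)^2\,\frac{T_r(w)}r\le C_2e^{C_2H/m}\,\frac{T_r(w)}r$$
for an absolute constant $C_2$. We have $H/m\le3\log\kappa/C_1$. Taking $C_1\ge6C_2$ and $\kappa_0\ge C_2^2$ gives (2).

*Lower bound.* For $\mathbf P=\operatorname{diag}(\mathbf I_r,0)$ we have $T_r=0$, so (2) forces $m\ge r$. Now put
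$$k=\lfloor r/2\rfloor,\qquad\delta=\frac1{8\sqrt\kappa},\qquad\ell=\Big\lfloor\frac{\log(n/r)}{\log(24\sqrt\kappa)}\Big\rfloor .$$
It suffices to prove $M(n,r,\kappa)\ge k\ell$ when $\ell\ge2$, because $\max(r,k\ell)$ has the required order.

Take a $\delta$-net of the unit sphere of $\mathbb R^\ell$ with at most $(3/\delta)^\ell\le n/r$ points. Create a node $(j,x)$ for each $j\le k$ and each net point $x$. Give it the feature vector $(1,x)/\sqrt2$ in the $j$th of $k$ mutually orthogonal copies of $\mathbb R^{1+\ell}$. Give the remaining nodes the zero vector. The Gram matrix $\mathbf P$ has entries in $[0,1]$.

For a unit vector $v$, let $p_{j,v}$ be the probability vector on the nodes $(j,x)$ proportional to $(2\delta-\|x-v\|)_+$. For $b=([v_1],\dots,[v_k])\in(\mathbb{RP}^{\ell-1})^k$, define
$$w_b=\sum_{j\le k}(p_{j,v_j}+p_{j,-v_j})+\frac{\delta^2}n\mathbf 1 .$$
In (5), take $V$ to be spanned by $(1,0)$ and $(0,v_j)$ in the $j$th copy, for each $j$. This gives $T_r(w_b)\le4k\delta^2+\delta^2\le3r\delta^2$. A rule satisfying (2) therefore has $\operatorname{Err}(w_b)\le3/64$.

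For $e=(a_1v_1,\dots,a_kv_k)\in\mathcal L_1\oplus\cdots\oplus\mathcal L_k$, put
$$u_e=\sum_ja_j(p_{j,v_j}-p_{j,-v_j}).$$
This is unchanged when $(a_j,v_j)$ is replaced by $(-a_j,-v_j)$, so it is well defined. The $2k$ probability vectors have disjoint supports, and the mean of $x$ under $p_{j,v}$ is within $2\delta\le1/4$ of $v$. Hence
$$\|u_e\|_{1/w_b}^2\le2\|a\|^2,\qquad\|u_e\|_{\mathbf P}^2\ge\tfrac12(2-4\delta)^2\|a\|^2\ge\tfrac12\|a\|^2 .$$
Lemma 6 applies with $\theta=1/8$. By (T2), any continuous rule satisfying (2) has $m-k\ge k(\ell-1)$, that is, $m\ge k\ell$. ∎
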